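\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\VaR}{{\sf V@R}}
\newcommand{\cP}{{\mathfrak P}}
\newcommand{\F}{{\cal F}}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\T}{{\cal T}}
\newcommand{\D}{{\cal D}}
\newcommand{\G}{{\cal G}}
\newcommand{\C}{{\cal C}}
\newcommand{\E}{{\cal E}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbe}{{\mathbb E}}
\newcommand{\e}{\varepsilon}
\newcommand{\wP}{\widetilde{P}}
\newcommand{\Nsaa}{N^{\rm SAA}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}

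\begin{document}

\title{\bf Optimal sample complexity of Stochastic Optimal Control with the nested Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sample complexity of discounted Stochastic Optimal Control (SOC) with the nested Value-at-Risk, when the probabilities of all events stay at distance at least $\kappa$ from the level $1-\alpha$. The known bound, due to Shapiro and Li, grows with the dimension, the effective horizon and the required accuracy. We show that $O\big(\alpha(1-\alpha)\kappa^{-2}\log\frac{1}{\kappa\delta}\big)$ samples, suitably reweighted, recover the value function exactly with probability at least $1-\delta$, for all bounded costs, dynamics and discount factors at once. For Lipschitz models we determine, up to absolute constants, both the minimax sample complexity and that of the Sample Average Approximation. The latter is suboptimal: for fixed $\alpha$ its worst case order is $\kappa^{-3}$.
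\end{abstract}

\section{Introduction}
\label{sec-intr}

Our goal is to find how many observations of the noise are needed to solve the risk averse Bellman equation
\begin{equation}\label{bell}
V(x)=\inf_{u\in\U}\VaR^P_\alpha\big[c(x,u,\xi)+\beta V(\Phi(x,u,\xi))\big],\quad x\in\X .
\end{equation}
Here $\X\subset\bbr^n$, $\U\subset\bbr^m$, $\beta\in(0,1)$, the law $P$ of $\xi$ is unknown, and $\VaR_\alpha^P$ is the left $(1-\alpha)$-quantile. Dynamic equations with nested coherent risk measures were developed in \cite{rusz}. Shapiro and Li \cite{SL} treated non-convex measures such as the Value-at-Risk, and analyzed the Sample Average Approximation (SAA), which replaces $P$ in \eqref{bell} by the empirical measure. They assume that $P$ has finite support and positive \emph{margin}
\begin{equation}\label{margin}
\kappa_\alpha(P):=\inf\nolimits_{A}|P(A)-(1-\alpha)|,
\end{equation}
that $\X\times\U$ is compact of diameter $D$, and that $c$ and $\Phi$ are $L$-Lipschitz in $(x,u)$, with $\beta L>1$. Write $\kappa=\kappa_\alpha(P)$ and $H:=(1-\beta)^{-1}$. By \cite[Theorem 3.1]{SL}, the SAA value function is uniformly $\e$-accurate with probability at least $1-\delta$ when the sample size satisfies
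\begin{equation}\label{SLbound}
N\ge \tfrac12\kappa^{-2}\Big[(n+m)\log\tfrac{8DL^2H}{\e(\beta L-1)}+(n+m)H\log(\beta L)\log\tfrac{4H}{\e}+\log\tfrac2\delta\Big].
\end{equation}

To our knowledge \eqref{SLbound} is the best available estimate for this problem, and no lower bound was known. Related results concern other criteria. For limit theorems in the risk neutral case see \cite{SC,CIM}. Sample complexity is studied in \cite{CL} for static risk measures, and in \cite{DKZ,MT} for finite Markov decision processes with the nested Average Value-at-Risk and with optimized certainty equivalents. A quantile margin also appears in the regret bounds of \cite{AV} for finite episodic models.

Put $a:=\min\{\alpha,1-\alpha\}$. The contributions of the paper are the following.
\begin{itemize}
\item We construct a reweighting of $O\big(a\kappa^{-2}\log\frac1{\kappa\delta}\big)$ sample points whose Value-at-Risk \emph{functional} equals $\VaR^P_\alpha$ with probability at least $1-\delta$. The solution of \eqref{bell} is then recovered \emph{exactly}. The sample size does not involve $n,m,\beta,L,D,\e$ or the size of the support. Compactness, Lipschitz continuity and finite support are not needed (Theorems \ref{th-rew} and \ref{th-exact}).

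\item For normalized Lipschitz models let $\E:=(n+m)(1+H\log L)\log(H/\e)$, so that \eqref{SLbound} is at least of order $\kappa^{-2}[\E+\log\frac1\delta]$. When $\kappa/a$ is below an absolute constant, the sample complexities of the best estimator and of the SAA are, respectively,
\[
\frac{a}{\kappa^2}\Big[\min\Big\{\E,\;\log\frac1\kappa\Big\}+\log\frac1\delta\Big]
\quad\text{and}\quad
\frac{a}{\kappa^2}\Big[\min\Big\{\E,\;\frac a\kappa\log\frac1a\Big\}+\log\frac1\delta\Big],
\]
up to absolute constant factors (Theorem \ref{th-main}). The lower bounds hold within the setting of \cite{SL}.
\end{itemize}

Some notation is needed. The noise takes values in a closed set $\Xi\subset\bbr^d$ with Borel sigma algebra $\F$. The Dirac measure at $\xi$ is $\delta_\xi$, and $P(\xi):=P(\{\xi\})$. The empirical measure of an iid sample of size $N$ is $P_N$. We write $\Pr_Q$ and $\bbe_Q$ for probability and expectation when the sample is drawn from $Q$, and omit the subscript if $Q=P$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Finite dimensional spaces carry the max-norm.

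\section{The Value-at-Risk functional}
\label{sec-var}

Fix $\alpha\in(0,1)$. For measurable $Z:\Xi\to\bbr$,
\[
\VaR^P_\alpha(Z):=\inf\{z:P(Z\le z)\ge1-\alpha\}.
\]
This functional is monotone and translation equivariant, and hence is $1$-Lipschitz in the sup-norm. For $\kappa\in(0,a]$ let $\cP_\kappa$ be the set of probability measures on $(\Xi,\F)$ with $\kappa_\alpha(P)\ge\kappa$. By passing to complements, the level $1-\alpha$ in \eqref{margin} can be replaced by $\alpha$, and hence by $a$.

Throughout this section $P\in\cP_\kappa$. Every $A\in\F$ is then of one of two \emph{types}: it is \emph{light} if $P(A)\le a-\kappa$, and \emph{heavy} if $P(A)\ge a+\kappa$. In particular,
\begin{equation}\label{gap}
|P(A)-P(A')|<2\kappa\quad\Longrightarrow\quad A\text{ and }A'\text{ have the same type.}
\end{equation}
A probability measure $Q$ \emph{classifies $A$ correctly} if $A$ is light and $Q(A)<a$, or $A$ is heavy and $Q(A)>a$. For $t>0$ let $S_t:=\{\xi:P(\xi)\ge t\}$.

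\begin{lemma}\label{lem-str}
{\rm (i)} The set $\Xi\setminus S_t$ can be split into at most $2/t+1$ Borel cells of probability less than $t$.

{\rm (ii)} If $S$ is a finite set containing $S_{2\kappa}$, then every $A\in\F$ has the same type as $A\cap S$.

{\rm (iii)} For every measurable $Z$ there are two sets, depending only on $Z$, $P$ and $\alpha$, such that $\VaR^Q_\alpha(Z)=\VaR^P_\alpha(Z)$ whenever $Q$ classifies both correctly.
\end{lemma}

\begin{proof}
(i) A finite partition into cells of probability less than $t$ exists, since the nonatomic part of $P$ can be divided at will, and all but finitely many atoms have total mass less than $t$. Merge two cells as long as some pair has a union of probability less than $t$. In the end at most one cell has probability less than $t/2$.

(ii) By (i), $A\setminus S$ is a finite union of sets of probability less than $2\kappa$. Add them to $A\cap S$ one at a time and use \eqref{gap}.

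(iii) For $\nu:=\VaR^P_\alpha(Z)$ we have $P(Z<\nu)<1-\alpha<P(Z\le\nu)$, where the inequalities are strict because of the margin. The same inequalities for $Q$ imply $\VaR^Q_\alpha(Z)=\nu$. They hold if $Q$ correctly classifies $\{Z<\nu\}$ and $\{Z\le\nu\}$ in the case $a=1-\alpha$, or their complements in the case $a=\alpha$.
\end{proof}

Part (iii) is the observation behind \cite[Proposition 2.1]{SL}. It implies that if $Q$ classifies all sets correctly, then $\VaR^Q_\alpha(Z)=\VaR^P_\alpha(Z)$ for all measurable $Z$. We write this as $\VaR^Q_\alpha\equiv\VaR^P_\alpha$.

\subsection{Sample complexity of the empirical measure}

We use the following form of the Chernoff bound.

\begin{lemma}\label{lem-ch}
For $A\in\F$ and $0<t\le\mu$,
\[
\Pr\big\{|P_N(A)-P(A)|\ge t\;\text{ and }\;P_N(A)\wedge P(A)\le\mu\big\}\le2e^{-Nt^2/(4\mu)}.
\]
\end{lemma}

\begin{proof}
The Bernoulli relative entropy satisfies
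$\kl(y,p)=\int_y^p\frac{s-y}{s(1-s)}\,ds\ge\frac{(y-p)^2}{2(y\vee p)}$.
If $|y-p|\ge t$ and $y\wedge p\le\mu$, then $y\vee p\le\mu+|y-p|$, and so $\kl(y,p)\ge\frac{t^2}{2(\mu+t)}\ge\frac{t^2}{4\mu}$. It remains to apply the inequality $\Pr\{\kl(P_N(A),P(A))\ge r\}\le2e^{-Nr}$, which is \cite[Theorem 1]{hoef} used for both tails.
\end{proof}

Taking $t=\kappa$ and $\mu=a$, we obtain for a fixed $A\in\F$ that
\begin{equation}\label{miscl}
\Pr\{P_N\text{ does not classify }A\text{ correctly}\}\le2e^{-N\kappa^2/(4a)}.
\end{equation}

\begin{proposition}\label{pr-saa}
Let $P\in\cP_\kappa$ and $\delta\in(0,1)$. If
\begin{equation}\label{Nsaa}
N\ge4a\kappa^{-2}\big[a\kappa^{-1}\log(e/a)+\log(2/\delta)\big],
\end{equation}
then $\VaR^{P_N}_\alpha\equiv\VaR^P_\alpha$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Let $S:=S_{2\kappa}$. Consider the sets $B\cup(\Xi\setminus S)$ with $B\subset S$ light, and the inclusion-minimal heavy sets $B\subset S$. By Lemma \ref{lem-str}(ii), the sets of the first kind are light, every light set is contained in one of them, and every heavy set contains a set of the second kind. It therefore suffices to classify these sets correctly.

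A light $B\subset S$ has at most $(a-\kappa)/(2\kappa)$ points, and a minimal heavy one has at most one more. In both cases $|B|\le a/\kappa$. Since $|S|\le1/\kappa$, the number of sets is at most
\[
\sum_{i\le a/\kappa}\binom{|S|}{i}\le a^{-a/\kappa}(1+a)^{|S|}\le(e/a)^{a/\kappa}.
\]
The claim follows from \eqref{miscl} and the union bound.
\end{proof}

\subsection{Reweighting the sample}
\label{sec-rew}

The term of order $\kappa^{-3}$ in \eqref{Nsaa} arises because exponentially many sets are classified separately. By \eqref{gap}, however, a part of a set can be exchanged for another part of nearly the same probability without changing the type. Such exchanges can be repeated with no accumulation of error. We use them to reduce all relevant sets to polynomially many representatives. Merging close partial sums is a classical device for the knapsack problem \cite{IK,GKM}. Here the weights are unknown, so we arrange the exchanges by scale of probability and use a fresh batch of observations at each scale.

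Let $\mu_j:=2^{j-1}\kappa$, and let $J$ be the least integer with $\mu_J\ge a$. Then $\mu_J<2a$ and $1\le J\le1/\kappa$. Put $\Lambda:=\log(16\kappa^{-6}/\delta)$. Take disjoint batches of the sample, of sizes
\[
N_j:=\lceil80\mu_j\kappa^{-2}\Lambda\rceil,\quad j=0,\dots,J+1,
\]
and let $P^{(j)}$ be their empirical measures. Since $\mu_j\kappa^{-2}\Lambda\ge1$ and $\sum_j\mu_j<8a$, this is possible if
\begin{equation}\label{Nrew}
N\ge648\,a\kappa^{-2}\log\big(16\kappa^{-6}/\delta\big).
\end{equation}

\paragraph{Nodes.}
Let $S:=\{\xi:P^{(0)}(\xi)\ge\kappa\}$, so that $|S|\le1/\kappa$. Order $S$ by first appearance in the sample. An \emph{interval} is a set of consecutive points of $S$, possibly empty. For every interval $I$ and every $j=0,\dots,J$ we define \emph{nodes of level $j$ on $I$}. A node $v$ has a representative $R_v\subset I$ and a family $\D_v$ of subsets of $I$. At each level, each interval carries a \emph{trivial} node with $R_v=\emptyset$ and $\D_v=\{\emptyset\}$. There are no other nodes of level $0$.

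For $j=1,\dots,J+1$, a \emph{triple of level $j$ on $I$} is $\theta=(v',s,v'')$, where $s\in I$, and $v'$ and $v''$ are nodes of level $j-1$ on the parts of $I$ strictly before and strictly after $s$. Put
\[
R_\theta:=R_{v'}\cup\{s\}\cup R_{v''},\qquad
\D_\theta:=\big\{B'\cup\{s\}\cup B'':B'\in\D_{v'},\;B''\in\D_{v''}\big\}.
\]
For $j\le J$, discard the triples on $I$ with $P^{(j)}(R_\theta)>5\mu_j$, and group the others by the value of $\lfloor P^{(j)}(R_\theta)/\kappa\rfloor$. Each group is a node $v$ of level $j$ on $I$. Its representative is $R_\theta$ for the first triple $\theta$ of the group in some fixed order, and $\D_v$ is the union of the families $\D_\theta$ over the group.

At any level an interval carries at most $1/\kappa+2\le2/\kappa$ nodes. Hence each level has at most $|S|^3(2/\kappa)^2\le4\kappa^{-5}$ triples in total.

\paragraph{Weights.}
Let $\wP_N$ be a probability measure $Q$ on $S$ such that, for every triple $\theta$ of level $J+1$ on $S$ and every $B\in\D_\theta$,
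\begin{equation}\label{LP}
Q(B)\le a-\kappa\;\text{ if }P^{(J+1)}(R_\theta)<a,\qquad
Q(B)\ge a+\kappa\;\text{ otherwise.}
\end{equation}
Ties are broken by any fixed rule. If there is no such $Q$, put $\wP_N:=P_N$.

\medskip
To analyze this construction, say that batch $j$ is \emph{accurate} on a set $A$ if
\[
|P^{(j)}(A)-P(A)|<\kappa/2\quad\text{or}\quad P^{(j)}(A)\wedge P(A)>5\mu_j .
\]
Fix a partition as in Lemma \ref{lem-str}(i) for $t=\kappa/2$. Let $\G$ be the event that batch $0$ is accurate on the cells of this partition and on each point of $S_{2\kappa}$, and that every batch $j\ge1$ is accurate on $R_\theta$ for all triples $\theta$ of level $j$. For $B,B'\subset I$ write $B\sim_IB'$ if $B\cup A$ and $B'\cup A$ have the same type for every $A\subset S\setminus I$. This is an equivalence relation.

\begin{lemma}\label{lem-nodes}
We have $\Pr(\G)\ge1-\delta$, and on $\G$ the following hold.

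{\rm (i)} $S_{2\kappa}\subset S\subset S_{\kappa/2}$.

{\rm (ii)} If $v$ is a node or a triple on $I$, then $B\sim_IR_v$ for all $B\in\D_v$.

{\rm (iii)} If $j\le J$, $B\subset I$ and $P(B)<\mu_j$, then there is a node $v$ of level $j$ on $I$ with $B\in\D_v$ and $P(R_v)\le P(B)+2\kappa|B|$.
\end{lemma}

\begin{proof}
The sets on which batch $j$ has to be accurate are determined by $P$ and the earlier batches. There are at most $4\kappa^{-5}$ of them; for $j=0$ there are at most $5/\kappa$. Condition on the earlier batches and apply Lemma \ref{lem-ch} with $t=\kappa/2$ and $\mu=5\mu_j$. Each set fails with probability at most $2e^{-\Lambda}$. There are $J+2\le2/\kappa$ batches, so $\Pr(\G)\ge1-16\kappa^{-6}e^{-\Lambda}=1-\delta$. Suppose now that $\G$ occurs.

(i) By accuracy, each point of $S_{2\kappa}$ has $P^{(0)}$-mass greater than $\kappa$, and each cell has $P^{(0)}$-mass less than $\kappa$.

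(ii) If a triple $\theta$ lies in the group $v$, then the empirical probabilities of $R_\theta$ and $R_v$ are at most $5\mu_j$ and differ by less than $\kappa$. By accuracy,
\begin{equation}\label{close}
|P(R_\theta)-P(R_v)|<2\kappa .
\end{equation}
Thus $R_\theta\sim_IR_v$ by \eqref{gap}. We now use induction on the level, the claim being obvious for trivial nodes. Let $\theta=(v',s,v'')$ and $B=B'\cup\{s\}\cup B''\in\D_\theta$. Replace $B'$ by $R_{v'}$, and then $B''$ by $R_{v''}$. The induction hypothesis applies to each replacement, so $B\sim_IR_\theta$. Transitivity gives the claim for nodes.

(iii) For $B=\emptyset$ take the trivial node. By (i) this settles the case $j=0$. Let $j\ge1$ and $B\ne\emptyset$. Choose a weighted median $s\in B$, so that the parts $B'$ and $B''$ of $B$ before and after $s$ both have probability at most $P(B)/2<\mu_{j-1}$. By induction there is a triple $\theta$ of level $j$ on $I$ with $B\in\D_\theta$ and
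\[
P(R_\theta)\le P(B)+2\kappa(|B|-1).
\]
By (i) we have $\kappa|B|\le2P(B)$, so $P(R_\theta)<5\mu_j-2\kappa$. By accuracy $\theta$ is not discarded, and by \eqref{close} its group is the required node.
\end{proof}

\begin{theorem}\label{th-rew}
Let $P\in\cP_\kappa$ and $\delta\in(0,1)$, and let $N$ satisfy \eqref{Nrew}. Then $\VaR^{\wP_N}_\alpha\equiv\VaR^P_\alpha$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Suppose that $\G$ occurs, and let $\theta$ be a triple of level $J+1$ on $S$. Since $5\mu_{J+1}>a$, accuracy implies that $P^{(J+1)}$ classifies $R_\theta$ correctly. By Lemma \ref{lem-nodes}(ii), every $B\in\D_\theta$ has the type of $R_\theta$. Hence \eqref{LP} requires $Q(B)\le a-\kappa$ for the light sets occurring in it, and $Q(B)\ge a+\kappa$ for the heavy ones.

This system is feasible. Indeed, $S$ is heavy by Lemma \ref{lem-str}(ii), and so is nonempty. Obtain $Q$ from $P$ by moving the mass of $\Xi\setminus S$ to one point of $S$. For $B\subset S$ we have $P(B)\le Q(B)\le P(B\cup(\Xi\setminus S))$, and the sets $B$ and $B\cup(\Xi\setminus S)$ have the same type. Thus $Q$ satisfies \eqref{LP}.

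Now let $B\subset S$ be a nonempty light set or a minimal heavy set, and pick $s\in B$. The parts of $B$ before and after $s$ are light, so they have probability less than $a\le\mu_J$. By Lemma \ref{lem-nodes}(iii), $B$ occurs in \eqref{LP}. It follows that $\wP_N$ classifies all subsets of $S$ correctly. Since $\wP_N$ is supported on $S$, Lemma \ref{lem-str}(ii) extends this to all of $\F$, and Lemma \ref{lem-str}(iii) completes the proof.
\end{proof}

\begin{remark}
The families $\D_v$ need not be stored. Introduce two variables $q_v^-,q_v^+$ for each node, equal to zero at trivial nodes, and for $\theta=(v',s,v'')$ put $q^\pm_\theta:=q^\pm_{v'}+Q(s)+q^\pm_{v''}$. Require $q^-_v\le q^-_\theta$ and $q_v^+\ge q^+_\theta$ whenever $\theta$ is in the group $v$. Replace the two cases of \eqref{LP} by $q^+_\theta\le a-\kappa$ and $q^-_\theta\ge a+\kappa$. By induction, any solution has $q_v^-\le Q(B)\le q_v^+$ for $B\in\D_v$, and so satisfies \eqref{LP}. Conversely, one can take for $q_v^-$ and $q_v^+$ the minimum and maximum of $Q$ over $\D_v$. Thus $\wP_N$ is found from a linear program with $O(\kappa^{-6})$ variables and constraints.

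The margin need not be known either. Given $N$ and $\delta$, run the construction with the smallest $\kappa\in(0,a]$ satisfying \eqref{Nrew}. Theorem \ref{th-rew} then applies to every $P$ whose true margin satisfies \eqref{Nrew}.
\end{remark}

\section{Risk averse Stochastic Optimal Control}
\label{sec-soc}

A \emph{model} consists of nonempty sets $\X,\U,\Xi$, a bounded cost $c:\X\times\U\times\Xi\to\bbr$, a mapping $\Phi:\X\times\U\times\Xi\to\X$ and a discount factor $\beta\in(0,1)$. Consider the Bellman operator
\[
\T^Q(f)(x):=\inf_{u\in\U}\VaR^Q_\alpha\big[c(x,u,\xi)+\beta f(\Phi(x,u,\xi))\big].
\]
We only use measures $Q$ that have finite support or positive margin. In both cases $\VaR^Q_\alpha(Z)$ depends on the values of $Z$ on a fixed finite set (see Lemma \ref{lem-str}(ii)), so no questions of measurability arise. The operator $\T^Q$ is a $\beta$-contraction on bounded functions in the sup-norm, and we denote its fixed point by $V^Q$. If $\VaR^Q_\alpha\equiv\VaR^P_\alpha$, then $\T^Q=\T^P$. Theorem \ref{th-rew} and Proposition \ref{pr-saa} therefore give the following.

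\begin{theorem}\label{th-exact}
Let $P\in\cP_\kappa$ and $\delta\in(0,1)$, and let $N$ satisfy \eqref{Nrew}. With probability at least $1-\delta$, simultaneously for all models with noise space $\Xi$, we have $V^{\wP_N}=V^P$, and the two Bellman equations have the same minimizing controls at every state. The same is true with $P_N$ in place of $\wP_N$ if $N$ satisfies \eqref{Nsaa}.
\end{theorem}

\subsection{Lipschitz models}

For a single regular model, fewer samples may suffice for accuracy $\e$. From now on
\[
n,m\ge1,\quad L\ge1,\quad\beta\in[\tfrac12,1),\quad\e\in(0,\tfrac1{200}],\quad\delta\in(0,\tfrac14],
\]
and, with $H=(1-\beta)^{-1}$,
\begin{equation}\label{Edef}
\E:=(n+m)(1+H\log L)\log(H/\e).
\end{equation}
We use the regularity condition of \cite{SL} in a normalized form.

\begin{assumption}\label{ass}
The sets $\X\subset[0,1]^n$ and $\U\subset[0,1]^m$ are compact, $c$ and $\Phi$ are continuous, and $0\le c\le1$. For every $\xi\in\Xi$, both $c(\cdot,\cdot,\xi)$ and $\Phi(\cdot,\cdot,\xi)$ are $L$-Lipschitz.
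\end{assumption}

The next lemma follows the argument of \cite[Lemma 3.1 and Theorem 3.1]{SL}. The use of \eqref{miscl} gains the factor $a$.

\begin{lemma}\label{lem-net}
There is an absolute constant $C$ with the following property. If Assumption {\rm\ref{ass}} holds, $P\in\cP_\kappa$ and $N\ge Ca\kappa^{-2}[\E+\log(1/\delta)]$, then $\|V^{P_N}-V^P\|_\infty\le\e$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The iterates $V_k:=(\T^P)^k(0)$ satisfy $0\le V^P-V_k\le H\beta^k$. They are $L_k$-Lipschitz, where $L_0=0$ and $L_{k+1}=L(1+\beta L_k)$, so that $L_{k+1}\le HL^{k+1}$. For $z=(x,u)$ put $Z_z:=c(z,\cdot)+\beta V^P(\Phi(z,\cdot))$. Then
\[
\|Z_z-Z_{z'}\|_\infty\le HL^{k+1}\|z-z'\|+H\beta^k .
\]
Take $k:=\lceil H\log(4H^2/\e)\rceil$ and $\eta:=\e/(4H^2L^{k+1})$. The right side is at most $\e/(2H)$ when $\|z-z'\|\le\eta$. The set $\X\times\U$ has an $\eta$-net of at most $(2/\eta)^{n+m}$ points, and $(n+m)\log(2/\eta)\lesssim\E$. By Lemma \ref{lem-str}(iii) and \eqref{miscl}, with probability at least $1-\delta$ we have $\VaR_\alpha^{P_N}(Z_z)=\VaR_\alpha^P(Z_z)$ at all points of the net. On this event $\|\T^{P_N}(V^P)-V^P\|_\infty\le\e/H$, and the contraction property gives the claim.
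\end{proof}

\subsection{Construction of hard instances}

We first show that one Lipschitz model can test exponentially many events, with exponent of order $\E$.

\begin{lemma}\label{lem-emb}
Let $\Xi$ be finite, and let $\{A_j\}$ be a family of at most $e^{\E/16}$ subsets of $\Xi$, possibly an empty family. There are a model satisfying Assumption {\rm\ref{ass}} and a number $\Delta>2\e$ such that for every probability measure $Q$ on $\Xi$,
\begin{equation}\label{embed}
\inf_{x\in\X:\,x_1\ge1/2}\big\{V^Q(x)-x_1\big\}=
\begin{cases}0&\text{if }Q(A_j)\ge1-\alpha\text{ for some }j,\\ \Delta&\text{otherwise,}\end{cases}
\end{equation}
where $x_1$ is the first coordinate of $x$. In particular, any uniform $\e$-approximation of $V^Q$ determines which case holds.
\end{lemma}

\begin{proof}
Put
\[
R:=H/\e\ge400,\qquad\tau:=\Big\lfloor\frac{\log R}{4\log(1/\beta)}\Big\rfloor,\qquad\eta:=\tfrac14R^{-1/4}L^{-\tau}.
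\]
Then $\beta^\tau\ge R^{-1/4}$. The quotient defining $\tau$ exceeds $1$, and $\log(1/\beta)\le2/H$, so $\tau\ge\frac1{16}H\log R$. A grid of spacing $2\eta$ in $[\frac12,1]^{n+m}$ therefore has at least $(4\eta)^{-(n+m)}\ge e^{\E/16}$ points. Assign distinct grid points $z_j$ to the sets $A_j$, and let $G_\xi:=\{z_j:\xi\in A_j\}$.

Take $\X=[0,1]^n$, $\U=[0,1]^m$, $c(x,u,\xi):=x_1$ and $\Phi:=\varphi\,e_1$, where $e_1$ is the first coordinate vector and, for $z=(x,u)$,
\[
\varphi(z,\xi):=\min\big\{Lx_1,\;\tfrac14,\;\eta\vee(\tfrac12-x_1),\;\dist(z,G_\xi)\big\}.
\]
The distance to the empty set is $+\infty$. This model satisfies Assumption \ref{ass}.

If $x_1\le\frac14$, then $\varphi=(Lx_1)\wedge\frac14$ for all $u$ and $\xi$. Hence for $s\in[0,\frac14]$ and every $Q$,
\[
V^Q(se_1)=f(s):=\sum_{t\ge0}\beta^t\big((L^ts)\wedge\tfrac14\big).
\]
The function $f$ is increasing and $f(0)=0$. Keeping the terms with $t\ge\tau$ gives $f(\eta)\ge\frac14HR^{-1/2}=\frac14\e R^{1/2}\ge5\e$. Thus $\Delta:=\beta f(\eta)>2\e$.

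If $x_1\ge\frac12$, then $\varphi(z,\xi)=\eta\wedge\dist(z,G_\xi)$ and
\[
V^Q(x)-x_1=\beta\inf_{u\in\U}\VaR^Q_\alpha\big[f(\varphi(z,\xi))\big].
\]
At most one $z_j$ is at distance less than $\eta$ from $z$. So the set $\{\xi:\varphi(z,\xi)<\eta\}$ is empty or is one of the $A_j$. If $Q(A_j)<1-\alpha$ for all $j$, the Value-at-Risk above equals $f(\eta)$ for all such $z$. If $Q(A_j)\ge1-\alpha$, it equals $0$ at $z=z_j$. This proves \eqref{embed}.
\end{proof}

Next we construct noise distributions. The difficulty is that \emph{all} their subset sums must respect the margin. We assume $\kappa\le\gamma a$, where $\gamma>0$ is a small absolute constant that is chosen after all the other constants.

Let $\rho:=\kappa$ if $1-2a\ge1200\kappa$, and $\rho:=1201\kappa$ otherwise. Let $Y:=\{a,1-a,1-2a\}$ in the first case, and $Y:=\{a,1-a\}$ in the second. For small $\gamma$ every $b\in Y$ is at least $1200\rho$. There is $g\in[600\rho,1200\rho]$ such that
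\begin{equation}\label{lattice}
\dist(b,g\mathbb Z)\ge g/16\ge33\rho\quad\text{for all }b\in Y.
\end{equation}
Indeed, draw $1/g$ uniformly from $[\frac1{1200\rho},\frac1{600\rho}]$. Then $b/g$ is uniform on an interval of length at least $1$, so it is within $\frac1{16}$ of an integer with probability at most $\frac14$. Since $|Y|\le3$, some $g$ satisfies \eqref{lattice}. Note that $g\asymp\rho\asymp\kappa$.

For integers $k\ge1$ and $r\ge2$ let $\Omega:=\{1,\dots,k\}\times\{1,\dots,r\}$ and $\Xi:=\Omega\cup\{\xi^+,\xi^-\}$, regarded as a finite subset of $\bbr$. Suppose we are given positive integers $w(\omega)$, $\omega\in\Omega$, and $w_0$ such that
\begin{equation}\label{weights}
gw_0\le a/2\quad\text{and}\quad gw(\Omega)\le1/4,
\end{equation}
where $w(B):=\sum_{\omega\in B}w(\omega)$. Let $\sigma:=1$ if $\alpha\ge\frac12$, and $\sigma:=-1$ otherwise. Define $P_0$ by
\[
P_0(\omega):=gw(\omega),\;\;\omega\in\Omega,\qquad P_0(\xi^+):=a-gw_0-31\sigma\rho,
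\]
with the remaining mass at $\xi^-$. For small $\gamma$ we have $0<P_0(\xi^+)\le2a$ and $P_0(\xi^-)\ge\frac18$. For $B\subset\Omega$ write $B^+:=B\cup\{\xi^+\}$.

\begin{lemma}\label{lem-marg}
Let $Q$ be a probability measure on $\Xi$ such that for all $B\subset\Omega$,
\[
|Q(B)-gw(B)|\le32\rho,\qquad\big|Q(B^+)-a-g(w(B)-w_0)\big|\le32\rho,
\]
and such that $|Q(B^+)-a|\ge\rho$ whenever $w(B)=w_0$. Then $Q\in\cP_\kappa$. In particular, $P_0\in\cP_\kappa$.
\end{lemma}

\begin{proof}
By passing to complements, it suffices to show that $Q(B)$ and $Q(B^+)$ are at distance at least $\kappa$ from both $a$ and $1-a$. For $Q(B)$ this follows from \eqref{lattice}. Next, $|Q(B^+)-a|\ge\rho$ for all $B$: this is assumed if $w(B)=w_0$, and otherwise follows from $g\ge33\rho$. Finally, write
\[
Q(B^+)-(1-a)=\big(Q(B^+)-a\big)-(1-2a).
\]
If $1-2a\ge1200\kappa$, this has absolute value at least $\rho$ by \eqref{lattice}. Otherwise its absolute value is at least $\rho-1200\kappa=\kappa$.
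\end{proof}

For a word $y\in\{1,\dots,r\}^k$ let $T_y:=\{(i,y_i):1\le i\le k\}$. Put $A_y:=T_y^+$ if $\sigma=1$, and $A_y:=\Xi\setminus T_y^+$ if $\sigma=-1$. Then for every probability measure $Q$ on $\Xi$,
\begin{equation}\label{Ay}
Q(A_y)-(1-\alpha)=\sigma\big(Q(T_y^+)-a\big).
\end{equation}
In particular, $P_0(A_y)=1-\alpha-31\rho$ if $w(T_y)=w_0$.

\subsection{Optimal sample complexity}

Fix $n,m,L,\beta,\e,\delta,\alpha$ and $\kappa$. An \emph{estimator} $\widehat V$ is a measurable function of the sample, which may depend on the model and on all these parameters. Let $N^*$ be the least $N$ such that every model satisfying Assumption \ref{ass} admits an estimator with
\begin{equation}\label{pac}
\Pr\nolimits_P\big\{\|\widehat V-V^P\|_\infty\le\e\big\}\ge1-\delta\quad\text{for all }P\in\cP_\kappa .
\end{equation}
Let $\Nsaa$ be the least integer such that $\widehat V=V^{P_N}$ satisfies \eqref{pac} for all these models and all $N\ge\Nsaa$. This is the quantity that \eqref{SLbound} estimates. Clearly $N^*\le\Nsaa$.

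\begin{theorem}\label{th-main}
There is an absolute constant $\gamma>0$ such that for all $n,m\ge1$, $L\ge1$, $\beta\in[\frac12,1)$, $\e\in(0,\frac1{200}]$, $\delta\in(0,\frac14]$, $\alpha\in(0,1)$ and $0<\kappa\le\gamma a$, with $\E$ given by \eqref{Edef},
\begin{align}
N^*&\asymp\frac a{\kappa^2}\Big[\min\Big\{\E,\;\log\frac1\kappa\Big\}+\log\frac1\delta\Big],\label{main1}\\
\Nsaa&\asymp\frac a{\kappa^2}\Big[\min\Big\{\E,\;\frac a\kappa\log\frac1a\Big\}+\log\frac1\delta\Big].\label{main2}
\end{align}
The upper bounds hold for all $\kappa\in(0,a]$. The lower bounds hold even if only finite sets $\Xi$ are allowed.
\end{theorem}

\begin{proof}
The upper bounds follow by taking the better of Theorem \ref{th-exact} and Lemma \ref{lem-net}. We prove the lower bounds in three steps.

\medskip\noindent\emph{Step 1: a lower bound from a code.}
Suppose that $k,r,w,w_0$ satisfy \eqref{weights}, and that there is a nonempty set of words $\C$, with $M:=|\C|\le e^{\E/16}$, such that:
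\begin{itemize}
\item[(C1)] for $B\subset\Omega$, we have $w(B)=w_0$ if and only if $B=T_y$ with $y\in\C$;
\item[(C2)] distinct words of $\C$ differ in at least $k/16$ coordinates;
\item[(C3)] $gw(\omega)\ge a/(16k)$ for all $\omega\in\Omega$.
\end{itemize}
We claim that
\begin{equation}\label{code}
N^*\gtrsim a\kappa^{-2}\big[\log M+\log(1/\delta)\big].
\end{equation}

For $y\in\C$ put
\[
Q_y:=P_0+32\sigma\rho\Big(\frac1k\sum_{\omega\in T_y}\delta_\omega-\delta_{\xi^-}\Big).
\]
By (C3), this is a probability measure for small $\gamma$. For $B\subset\Omega$ we have $|Q_y(B)-gw(B)|\le32\rho$ and
\[
Q_y(B^+)-a-g(w(B)-w_0)=\sigma\rho\big(32|B\cap T_y|/k-31\big).
\]
The last bracket lies in $[-31,1]$. It equals $1$ for $B=T_y$, and by (C2) it is at most $-1$ for $B=T_{y'}$ with $y'\in\C\setminus\{y\}$. Hence $Q_y\in\cP_\kappa$, by (C1) and Lemma \ref{lem-marg}. Moreover, by \eqref{Ay}, for $y,y'\in\C$,
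\begin{equation}\label{flip}
Q_y(A_{y'})\ge1-\alpha\iff y'=y .
\end{equation}
By (C3),
\[
\sum_{\xi\in\Xi}\frac{(Q_y(\xi)-P_0(\xi))^2}{P_0(\xi)}\le\chi:=(32\rho)^2\Big(\frac{16}a+8\Big)\lesssim\frac{\kappa^2}a .
\]
Let $N:=N^*$. The likelihood ratio $\ell_y$ of $N$ observations from $Q_y$, relative to $P_0$, then satisfies $\bbe_{P_0}[\ell_y^2]\le(1+\chi)^N\le e^{N\chi}$.

First fix $y\in\C$ and apply Lemma \ref{lem-emb} to the single set $A_y$. An estimator satisfying \eqref{pac} yields an event that has probability at least $1-\delta$ under $Q_y$ and at most $\delta$ under $P_0$. The Cauchy--Schwarz inequality gives $(1-\delta)^2\le\delta e^{N\chi}$. Since $(1-\delta)^2\ge\delta^{1/2}$ for $\delta\le\frac14$, we obtain
\begin{equation}\label{twopt}
N\chi\ge\tfrac12\log(1/\delta).
\end{equation}

Next, averaging over independent uniform signs shows that there are $s_y\in\{-1,1\}$, $y\in\C$, such that
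\[
\bbe_{P_0}\Big[\Big(\frac1M\sum_{y\in\C}s_y\ell_y\Big)^2\Big]\le\frac{e^{N\chi}}M .
\]
Apply Lemma \ref{lem-emb} to the family $\{A_y:s_y=1\}$. By \eqref{flip}, the first case of \eqref{embed} holds for $Q_y$ exactly when $s_y=1$. An estimator satisfying \eqref{pac} thus yields a statistic $\psi\in\{-1,1\}$ with $\Pr_{Q_y}\{\psi=s_y\}\ge\frac34$ for all $y\in\C$. Consequently
\[
\frac12\le\frac1M\sum_{y\in\C}s_y\bbe_{Q_y}[\psi]=\bbe_{P_0}\Big[\psi\,\frac1M\sum_{y\in\C}s_y\ell_y\Big]\le\Big(\frac{e^{N\chi}}M\Big)^{1/2}.
\]
Hence $\log M\le N\chi+\log4\le3N\chi$ by \eqref{twopt}, and \eqref{code} follows.

\medskip\noindent\emph{Step 2: two codes.}
For the first code take $k=1$ and $r:=\lfloor a^{-1}\wedge e^{\E/16}\rfloor$. Since $\E\ge2\log400>16\log2$, we have $r\ge2$. Let $w(\omega)=w_0:=\lfloor a/(4g)\rfloor$ for all $\omega$, and let $\C$ consist of all $r$ words. Then \eqref{weights} and (C1)--(C3) hold, and \eqref{code} gives
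\begin{equation}\label{low1}
N^*\gtrsim a\kappa^{-2}\big[\big(\E\wedge\log(1/a)\big)+\log(1/\delta)\big].
\end{equation}

The second code combines the greedy argument of Gilbert \cite{gilb} with the positional encoding used in reductions to the knapsack problem \cite{karp}. Take $r=2$ and
\[
k:=\big\lfloor\tfrac1{16}\E\wedge\tfrac14\log(a/\kappa)\big\rfloor,
\]
and suppose that $k$ is at least a large absolute constant $k_0$. Choose $h_1,\dots,h_k$ in turn, letting $h_i$ be the least positive integer that is not a signed sum of at most $k/16$ of the earlier ones. The number of such sums is at most
\[
\sum_{j\le k/16}\binom kj2^j\le32^{k/16}\big(1+\tfrac1{16}\big)^k\le(32e)^{k/16}<2^{0.41k}.
\]
So $h_i\le2^{0.41k}+1$, and $1+\sum_ih_i\le2^{k/2}$ if $k_0$ is large. The map $y\mapsto\sum_i(y_i-1)h_i$ on $\{1,2\}^k$ therefore takes some value $h_0$ at least $2^{k/2}$ times. Let $\C$ be this level set, so that $2^{k/2}\le M\le2^k\le e^{\E/16}$. No nonempty signed sum of at most $k/16$ of the $h_i$ vanishes, which gives (C2).

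Put $W:=\lfloor a/(8kg)\rfloor$. Since $k6^k\le e^{3k}\le(a/\kappa)^{3/4}$ and $g\lesssim\kappa$, we have $W\ge3\cdot6^k$ for small $\gamma$. Define
\[
w(i,l):=W+2^k3^i+(l-1)h_i,\qquad w_0:=kW+2^k\sum_{i=1}^k3^i+h_0 .
\]
Then $\sum_{\omega\in\Omega}(w(\omega)-W)<3\cdot6^k\le W$. In particular $W\le w(\omega)\le2W$, which gives \eqref{weights} and (C3).

To check (C1), suppose that $w(B)=w_0$. Division by $W$ with remainder shows that $|B|=k$. Divide the remainders by $2^k$. Since $\sum_ih_i<2^k$, we get
\[
\sum_in_i3^i=\sum_i3^i\quad\text{and}\quad\sum_{i:\,(i,2)\in B}h_i=h_0,
\]
where $n_i\in\{0,1,2\}$ is the number of points $(i,l)$ in $B$. Uniqueness of ternary expansions gives $n_i=1$ for all $i$. Thus $B=T_y$ with $y\in\C$. The converse is immediate. Now \eqref{code} gives
\begin{equation}\label{low2}
N^*\gtrsim a\kappa^{-2}\big(\E\wedge\log(a/\kappa)\big).
\end{equation}
If $k<k_0$, then $\E\wedge\log(a/\kappa)\lesssim1$, and \eqref{low2} follows from \eqref{low1}. Since $\log(1/\kappa)=\log(1/a)+\log(a/\kappa)$, adding \eqref{low1} and \eqref{low2} proves the lower bound in \eqref{main1}.

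\medskip\noindent\emph{Step 3: the SAA.}
Since $\Nsaa\ge N^*$, it remains to prove that
\begin{equation}\label{low3}
\Nsaa\gtrsim a\kappa^{-2}\min\big\{\E,\;a\kappa^{-1}\log(1/a)\big\}.
\end{equation}
We will choose a large absolute constant $r_0$, and then a large absolute constant $k_1$. Put
\[
r:=\lceil r_0/a\rceil,\qquad k:=\Big\lfloor\frac{\E}{16\log r}\wedge\frac1{4rg}\Big\rfloor .
\]
For small $\gamma$ we have $1/(4rg)\ge k_1$. So if $k<k_1$, then $\E<16k_1\log r\lesssim\log(1/\kappa)$, and \eqref{low3} follows from \eqref{main1}. Assume that $k\ge k_1$.

Let $w(\omega):=W:=\lfloor1/(4krg)\rfloor$ for all $\omega$, and $w_0:=kW$. Then \eqref{weights} holds, and each point of $\Omega$ has $P_0$-mass $p:=gW\in[\frac1{8kr},\frac1{4kr}]$. Apply Lemma \ref{lem-emb} to all $r^k\le e^{\E/16}$ sets $A_y$. Each of them has $P_0(A_y)=1-\alpha-31\rho$. Put
\[
t:=\frac{128\rho}k,\qquad N:=\Big\lfloor\frac{p\log r}{8t^2}\Big\rfloor,\qquad\lambda:=\frac{Nt^2}p .
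\]
For small $\gamma$ we have $2t\le p$. Hence $N\ge1$ and $\frac1{16}\log r\le\lambda\le\frac18\log r$. Also $N=\lambda p/t^2\gtrsim a\kappa^{-2}k\log r$, which is at least of the order of the right side of \eqref{low3}. It thus suffices to show that the SAA fails at this sample size.

Let $\zeta(\xi):=\sigma(P_N(\xi)-P_0(\xi))$, and let $F_i$ be the event that $\zeta(i,l)\ge t$ for some $l$. To estimate its probability, fix $i$ and consider the probability measures
\[
Q_l:=P_0+2\sigma t\Big(\delta_{(i,l)}-\frac1r\sum_{l'=1}^r\delta_{(i,l')}\Big),\quad l=1,\dots,r.
\]
Under $Q_l$ the variable $\zeta(i,l)$ has mean $2t(1-1/r)\ge3t/2$ and variance at most $2p/N=2t^2/\lambda$. Chebyshev's inequality gives $\Pr_{Q_l}(F_i)\ge1-8/\lambda$. The corresponding likelihood ratios satisfy
\[
\bbe_{P_0}[\ell_l\ell_{l'}]=\Big(1+\frac{4t^2}p\Big({\bf1}_{\{l=l'\}}-\frac1r\Big)\Big)^N .
\]
Their average therefore has second moment at most $1+e^{4\lambda}/r\le1+r^{-1/2}$. Choose $r_0$ so large that $8\lambda^{-1/2}\le0.01$ and $r^{-1/2}\le0.001$. By the Cauchy--Schwarz inequality,
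\[
\Pr\nolimits_{P_0}(F_i)\ge\frac{(1-8/\lambda)^2}{1+r^{-1/2}}\ge0.99 .
\]

Consider the following three events under $P_0$.
\begin{itemize}
\item At least $k/2$ of the events $F_i$ occur. By Markov's inequality this fails with probability at most $0.02$.
\item $\sum_i|\zeta(i,1)|\le kt/8$. Since $\bbe_{P_0}|\zeta(i,1)|\le(p/N)^{1/2}=t\lambda^{-1/2}$, this fails with probability at most $8\lambda^{-1/2}\le0.01$.
\item $|\zeta(\xi^+)|\le kt/8$. The variance of $\zeta(\xi^+)$ is at most $2a/N$, so this fails with probability at most $128a/(k^2\lambda p)\le2048r_0/(k\lambda)$. This is at most $0.01$ if $k_1$ is large.
\end{itemize}
When all three occur, choose $y_i$ with $\zeta(i,y_i)\ge t$ if $F_i$ occurs, and $y_i:=1$ otherwise. By \eqref{Ay},
\[
P_N(A_y)-P_0(A_y)=\zeta(\xi^+)+\sum_{i=1}^k\zeta(i,y_i)\ge\frac{kt}4=32\rho .
\]
So the first case of \eqref{embed} holds for $P_N$, while the second holds for $P_0$. It follows that $\|V^{P_N}-V^{P_0}\|_\infty>2\e$ with probability at least $0.96$. Since $P_0\in\cP_\kappa$, we get $\Nsaa>N$, and the proof is complete.
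\end{proof}

\begin{remark}
The growth of \eqref{SLbound} in the dimension and the horizon is unavoidable for every estimator while $\E\lesssim\log(1/\kappa)$, and for the SAA while $\E\lesssim a\kappa^{-1}\log(1/a)$. Beyond these thresholds it stops. For example, fix $\alpha$, $\delta$ and $\e$, and take $n=m=1$, $L=2$ and any $\beta\ge1-\kappa$. As $\kappa\to0$, the SAA has sample complexity of order $\kappa^{-3}$, while $V^{\wP_N}$ attains the optimal order $\kappa^{-2}\log(1/\kappa)$. Letting $\E\to\infty$ in Theorem \ref{th-main} also shows that, for $\kappa\le\gamma a$ and $\delta\le\frac14$, the sample sizes \eqref{Nsaa} and \eqref{Nrew} can be improved only by absolute constant factors.
\end{remark}

\begin{remark}
We have not optimized the constants, and the value of $\gamma$ given by the proof is very small. Like \cite[Theorem 3.1]{SL}, our upper bounds require a positive margin. This allows $P$ to have a continuous component, but it excludes nonatomic $P$. By \eqref{main1}, no sample size can be sufficient uniformly as $\kappa\to0$ without some other assumption.
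\end{remark}

\end{document}
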